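# THE SHARP RIP ORDER OF ITERATIVE HARD THRESHOLDING WITH PARTIALLY KNOWN SUPPORT

Claude

*Autonomous unpublished manuscript*

*Abstract.* Recovery conditions for iterative hard thresholding with partially known support (IHT-PKS) use the restricted isometry constant of order $3s-2k$. This order counts each of the $k$ known indices once and each of the $s-k$ unknown indices three times. We ask what the two kinds of index really cost. For every $\delta\in(0,1)$ and every step size with $\delta/(1-\delta^2)\le\mu\le1$, we determine, up to an additive 5, the least order $N$ for which $\delta_N<\delta$ guarantees stable linear convergence from every feasible initial vector. A known index costs $2\delta/(1+\delta)$. For $\mu=1$ and $\delta=\frac{\sqrt5-1}{2}$ the order is
$$(3-\sqrt5)k+\tfrac{3\sqrt5-1}{2}(s-k)\approx0.764k+2.854(s-k).$$
Taking $k=0$ gives asymptotically sharp bounds for ordinary IHT with the best constant step at every order $cs$ with $0<c<\frac{3\sqrt5-1}{2}$. The sufficient condition extends to an overestimated sparsity level, where we prove it sharp in an explicit range of parameters.

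*Keywords*: iterative hard thresholding; partially known support; restricted isometry property; step size

*MSC 2020*: 94A12, 90C26, 65K05

## 1. Introduction

Compressed sensing seeks an $s$-sparse vector $x\in\mathbb R^n$ from measurements $y=Ax+e$, where $A\in\mathbb R^{m\times n}$ and $e$ is noise. A guarantee based on the restricted isometry property (RIP) has the form $\delta_N<\delta$. It has two parameters, the constant $\delta$ and the order $N$.

For iterative hard thresholding (IHT), most work has concerned the constant. Convergence was proved under $\delta_{3s}<1/\sqrt8$ by Blumensath and Davies [1], under $\delta_{3s}<1/\sqrt3$ by Foucart [7], and under $\delta_{3s}<\frac{\sqrt5-1}{2}$ by Zhao and Luo [17].

Following the modified compressed sensing of Vaswani and Lu [15], Carrillo, Polania and Barner [4] introduced IHT-PKS, in which $k$ known indices are exempt from thresholding. Ma, Zhang, Yang and Jiang [11] proved convergence at rate $\frac12$ under $\delta_{3s-2k}<\frac{\sqrt5-1}{4}$. Their estimate still gives convergence for $\delta_{3s-2k}<\frac{\sqrt5-1}{2}$, and it also covers a version IHT$^\mu$-PKS with step size $\mu$.

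In these results the known support affects only the order, which is the size of a union of three supports:
$$3s-2k=k+(s-k)+2(s-k).$$
Thus a known index is charged 1, an unknown index of the signal is charged 1, and each place that the thresholding may fill is charged 2. Are these the true prices?

We show that they are not, and we compute the true ones for $\mu\le1$. When $1/(1+\delta)\le\mu\le1$ and $\mu\ge\delta/(1-\delta^2)$, they are
$$\frac{2\delta}{1+\delta},\qquad t(\delta),\qquad 2\mu\delta,$$
where $t(\delta)$ is the sharp order per index for basis pursuit, given in (2.1). The resulting order plus 5 suffices, and every order below it fails. These statements concern stable linear convergence at some dimension-free rate, not at the prescribed rate $\frac12$.

Section 2 reviews earlier work. Section 3 states the results, Section 4 applies them to the choice of step size, and Section 5 concludes. The proofs of the lemmas and theorems are in the Appendix.

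## 2. Related work

We use the following notation.

| Notation | Definition |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm, or spectral norm of a matrix |
| $z_J$; $G_{JJ}$ | restriction of $z$ to $J$; principal submatrix of $G$ |
| $\delta_N$ | maximum of $\Vert(I-A^\top A)_{JJ}\Vert$ over sets $J$ of at most $N$ indices |
| $u_+$ | $\max\{u,0\}$ |

Table 1. Notation.

**2.1. Basis pursuit.** For $\ell_1$ minimization the trade-off between order and constant is known. The sharp bound on $\delta_{ts}$ is $\sqrt{(t-1)/t}$ for $t\ge4/3$ (Cai and Zhang [3]) and $t/(4-t)$ for $t<4/3$ (Zhang and Li [16]). Equivalently, the constant $\delta$ requires the order $t(\delta)s$, where
$$t(\delta)=\frac{4\delta}{1+\delta}\quad(\delta\le\tfrac12),\qquad t(\delta)=\frac1{1-\delta^2}\quad(\delta\ge\tfrac12).\tag{2.1}$$
Averaging over sparse vectors is the main tool of these papers. Our Lemma 3.1 is a blockwise relative of the inequality $\delta_{jN}\le(2j-1)\delta_N$ in [2]. Our counterexamples are rank-one perturbations of a multiple of the identity, as in [6] and [3].

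**2.2. Iterative hard thresholding.** Garg and Khandekar [8] obtained $\delta_{2s}<1/3$ with a short step. Jain, Tewari and Dhillon [10] reached $\delta_{2s}<1/2$ for related methods with a least squares step. Shen and Li [14] found the tight one-step bound for the thresholding operator, including an overestimated sparsity level. This bound is the source of the golden ratio above. A special case of a recent theorem of Meng and Zhao [13] gives convergence of IHT for
$$\frac{3-\sqrt5}{2(1-\delta_{3s})}<\mu<\frac{1+\sqrt5}{2(1+\delta_{3s})}.$$
In all these results the order is the size of a union of supports.

Cartis and Thompson [5] analyze IHT by proving descent and then excluding false fixed points. We follow this plan, but at our orders the residual need not decrease. We use instead the two-step energy of symmetric threshold networks [9], [12], and we must then exclude cycles of period two.

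## 3. Sharp RIP order for IHT$^\mu$-PKS

**3.1. The algorithm.** Fix a set $T_0$ of $k$ indices and an integer $s$ with $k<s\le n$. Put $R=s-k$, and call a vector *feasible* if it has at most $R$ nonzero entries outside $T_0$. Let $H(z)$ keep the entries of $z$ in $T_0$ and the $R$ entries of largest modulus outside $T_0$, with ties broken arbitrarily. Then $H(z)$ is a feasible vector nearest to $z$. Starting from a feasible $x^{(0)}$, IHT$^\mu$-PKS computes
$$x^{(t+1)}=H\big(x^{(t)}+\mu A^\top(y-Ax^{(t)})\big).$$
We assume that the signal $x$ has at most $r$ nonzero entries outside $T_0$, where $1\le r\le R$. The setting of [4] and [11] is $r=R$.

**3.2. The three prices.** For $0<\delta<1$ and $\mu>0$ put
$$L=\mu(1+\delta),\qquad \ell=\min\{L,1\},\qquad D=\mu\delta,$$
and define
$$c_0=\frac{2\delta}{1+\delta},\qquad
c_1=\begin{cases}c_0(1+1/\ell)&\text{if }\delta\le\ell(1-\delta),\\[2pt] 1+\dfrac{\delta^2}{\ell^2(1-\delta^2)}&\text{otherwise,}\end{cases}\qquad
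c_2=\max\{c_0,2D\}.$$
The critical order will be
$$N^*=c_0k+c_1r+c_2R.$$
Note that $2D=c_0L$, that $c_1=t(\delta)$ when $L\ge1$, and that
$$c_1=\min_{c_0<\theta\le1}\Big(\theta+\frac{c_0^2}{4\ell^2(\theta-c_0)}\Big).\tag{3.1}$$

The first lemma extends the RIP to sets with more than $N$ elements by sampling them at different rates.

**Lemma 3.1.** *Let $N\ge2$, and let $G$ be symmetric with $\|G_{JJ}\|\le d$ whenever $|J|\le N$. Let $S$ be a disjoint union of classes $J_i$, and let $\theta_i\in(0,1]$ satisfy $\sum_i\lceil\theta_i|J_i|\rceil\le N$. Let $\Theta$ be the diagonal matrix on $S$ equal to $\theta_i$ on $J_i$. Then there is a symmetric matrix $B$, block diagonal with respect to the classes, such that $\|B\|\le d$ and*
$$\big\|\Theta^{1/2}\big(G_{SS}+(\Theta^{-1}-I)B\big)\Theta^{1/2}\big\|\le d.$$

The second lemma estimates the contribution of one class.

**Lemma 3.2.** *For $0<\theta\le1$ and $\|B\|\le D$ put*
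$$\Pi(z,u)=\frac{D^2}{\theta}\|z\|^2-\theta\,\|u+(\theta^{-1}-1)Bz\|^2,\qquad f(\theta,\omega)=\frac{\theta\omega}{1+\omega}-\frac{(1+\omega)D^2}{4\theta}.$$

(i) *If $\theta\ge c_0$ and $|\nu|\ge\mu$, then $\Pi(z,\nu z)\le-(\theta-c_0)L^2\|z\|^2$.*

(ii) *If $\theta>c_0$ and $|\nu|\ge\mu$, then $\Pi(z,\nu z+w)\le\dfrac{c_0^2}{4(\theta-c_0)}\|w\|^2$.*

(iii) *If $\omega>0$ and $u\mp u'=2z$, then $\Pi(z,u)+\omega\Pi(\pm z,u')\le-f(\theta,\omega)\|2z\|^2$.*

The third lemma describes vectors that are almost as close to $z$ as $H(z)$ is.

**Lemma 3.3.** *Let $u$ be supported in $T_0\cup U$, where $U\cap T_0=\emptyset$ and $|U|=R$. Put $\gamma=\|u-z\|^2-\|H(z)-z\|^2$. Then there are $\lambda\ge0$ and a vector $w$ vanishing on $T_0\cup U$ such that*
$$\|w\|_\infty\le\lambda,\qquad\|u-z-w\|^2\le\gamma,\qquad\sum_{j\in U}(\lambda-|u_j|)_+^2\le2\gamma.$$

We now state the main results.

**Theorem 3.1.** *Let $0<\delta<1$ and $0<\mu\le1$ satisfy*
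$$\mu(1-\delta^2)\ge\delta\sqrt{r/R}.\tag{3.2}$$
*Suppose that $\delta_N<\delta$ for an integer $N\ge\min\{N^*+5,\ k+r+2R\}$. Then, for every signal $x$ as above, every $e$ and every feasible $x^{(0)}$,*
$$\|x^{(t)}-x\|\le C\alpha^t\|x^{(0)}-x\|+C\|e\|\qquad(t\ge0),$$
*where $\alpha<1$ and $C$ depend only on $\delta$, $\mu$ and $\delta_N$.*

**Theorem 3.2.** *Let $0<\delta<1$ and $0<\mu\le2/(1+\delta)$, and let $N$ be a positive integer. Assume one of the following:*

(a) *condition (3.2) fails;*

(b) *$N<N^*$, and either $L\le1$ or $(2-L)R<r\max\{1,\delta/(1-\delta)\}$.*

*Then there are $A$ with $m<n$ and $\delta_N<\delta$, a signal $x$ with $r$ nonzero entries outside $T_0$, and a feasible $x^{(0)}$ such that the noiseless iteration never selects any of these $r$ indices.*

*If $\mu\le1$, then after replacing $(r,R)$ by $(r+1,R+1)$ there is an example with $\delta_N<\delta$ and $x^{(0)}=0$ in which $r$ indices of the signal are never selected.*

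Remark 3.1. When $r=R$, the side condition in (b) always holds. So in the setting of [11] and for $\mu\le1$, the two theorems give a complete answer. If $\mu<\delta/(1-\delta^2)$, no order suffices. Otherwise the least sufficient order lies between $N^*$ and $\lceil N^*\rceil+5$. For $r=R\ge2$, restricting to $x^{(0)}=0$ lowers the necessary order by at most $c_1+c_2$.

Remark 3.2. For $\mu=1$, the strict form of (3.2) is the condition that the one-step bound of [14] yields at order $k+r+2R$. For $r=R$ and $\delta<\frac{\sqrt5-1}{2}$, condition (3.2) admits shorter steps than the interval from [13], because $\delta/(1+\delta)<\frac{3-\sqrt5}{2}$.

## 4. Application to the choice of step size

In this section $r=R=s-k$. Substituting $\mu=1$ in the two theorems gives the following.

**Corollary 4.1.** *For $\mu=1$ and $0<\delta\le\frac{\sqrt5-1}{2}$, the critical order is*
$$N^*=\frac{2\delta}{1+\delta}\,k+\big(t(\delta)+2\delta\big)(s-k).$$
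*In particular, $\delta_N<\frac{\sqrt5-1}{2}$ guarantees stable linear convergence if*
$$N\ge(3-\sqrt5)k+\tfrac{3\sqrt5-1}{2}(s-k)+5,$$
*and neither coefficient can be reduced.*

At this constant, $N^*$ is smaller than the sparsity $s$ itself once $k\ge8(s-k)$.

**Corollary 4.2.** *Let $0<\delta\le\frac{\sqrt5-1}{2}$. The step size $\mu^*=\max\{1/(1+\delta),\ \delta/(1-\delta^2)\}$ has critical order*
$$N^*=\frac{2\delta}{1+\delta}\,k+c(\delta)(s-k),\qquad
c(\delta)=\begin{cases}6\delta/(1+\delta),&\delta\le\frac12,\\ (1+2\delta^2)/(1-\delta^2),&\delta\ge\frac12.\end{cases}$$
*At any smaller order, $\delta_N<\delta$ does not guarantee recovery from every feasible initial vector for any constant step size.*

Proof. By (3.1), $N^*$ is nonincreasing in $\mu$ while $L\le1$, and it is increasing when $L\ge1$. Hence $\mu^*\le1$ minimizes $N^*$ subject to (3.2), and substitution gives the formula.

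Theorem 3.2 gives the negative statement for $\mu\le2/(1+\delta)$. For larger $\mu$, take $A^\top A=\beta I$ with $\beta$ slightly below $1+\delta$ and $\mu\beta>2$. Starting from zero, $x^{(t)}=(1-(1-\mu\beta)^t)x$ diverges. □

| $\delta$ | Known index | Unknown index, $\mu=1$ | $\mu^*$ | Unknown index, $\mu=\mu^*$ |
|---|---|---|---|---|
| $1/5$ | 0.333 | 1.067 | 0.833 | 1 |
| $(\sqrt5-1)/4$ | 0.472 | 1.562 | 0.764 | 1.416 |
| $\sqrt2-1$ | 0.586 | 2 | 0.707 | 1.757 |
| $1/2$ | 0.667 | 2.333 | 0.667 | 2 |
| $1/\sqrt3$ | 0.732 | 2.655 | 0.866 | 2.5 |
| $(\sqrt5-1)/2$ | 0.764 | 2.854 | 1 | 2.854 |

Table 2. The prices $c_0$ and $c_1+c_2$. The order $3s-2k$ charges 1 and 3.

For $k=0$, inverting $c(\delta)$ gives the analogue for IHT of the basis pursuit bounds in Section 2.1. With the step $\mu^*$, IHT converges if
$$\delta_{\lceil cs\rceil+5}<\frac{c}{6-c}\quad(0<c\le2),\qquad\text{or}\qquad
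\delta_{\lceil cs\rceil+5}<\sqrt{\frac{c-1}{c+2}}\quad\Big(2\le c<\frac{3\sqrt5-1}{2}\Big).$$
If either constant is increased, every constant step fails on some example for all large $s$.

## 5. Conclusion and future work

For step sizes up to 1, the RIP order needed by IHT$^\mu$-PKS in the setting of [11] is linear in the numbers of known and unknown indices, up to an additive 5. We have found the coefficients.

Three questions remain: the exact order for $\mu>1$; the exact order when $R>r$ and the side condition in Theorem 3.2(b) fails; and the order needed for a prescribed rate.

## 6. Appendix

**Proof of Lemma 3.1.** Independently in each class $J_i$, choose a size in $\{\lfloor\theta_i|J_i|\rfloor,\lceil\theta_i|J_i|\rceil\}$ with mean $\theta_i|J_i|$, and then a uniformly random subset of that size. Let $\chi_j$ indicate that $j$ is chosen, and put $X=\Theta^{-1}\operatorname{diag}(\chi)$.

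At most $N$ indices are chosen. By the Cauchy–Schwarz inequality, for $v,z\in\mathbb R^S$,
$$|\mathbb E\langle Xv,G_{SS}Xz\rangle|\le d\,\|\Theta^{-1/2}v\|\,\|\Theta^{-1/2}z\|.$$
Also $\mathbb E[XG_{SS}X]=G_{SS}+(\Theta^{-1}-I)B$, where $B$ is block diagonal. The block of $B$ on a class is obtained from that of $G$ by multiplying the off-diagonal entries by the correlation $\varrho$ of two distinct indicators in the class. If the class is a singleton or has rate 1, we take $\varrho=0$.

It remains to bound $B$. Consider a class $J$ of size $h\ge2$ and rate $\theta<1$. The variance of the sample size is $h\theta(1-\theta)(1+(h-1)\varrho)$. It is the least possible for an integer variable of mean $h\theta$, so it is at most the binomial variance. Hence $-1/(h-1)\le\varrho\le0$.

For $\varrho=0$ the block is diagonal and has norm at most $d$. For $\varrho=-1/(h-1)$ its quadratic form is
$$\frac1{h-1}\sum_{\{i,j\}\subset J}\big\langle z_{\{i\}}-z_{\{j\}},\,G(z_{\{i\}}-z_{\{j\}})\big\rangle.$$
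This has modulus at most $d\|z_J\|^2$, because $N\ge2$. Convexity covers the intermediate values of $\varrho$. □

**Proof of Lemma 3.2.** Put $X=\|z\|$ and $W=\|w\|$. For $\theta\ge c_0$ we have $\mu-(\theta^{-1}-1)D=L-D/\theta>0$, and therefore
$$\Pi(z,\nu z+w)\le\frac{D^2X^2}{\theta}-\theta\big((L-D/\theta)X-W\big)_+^2.$$
Taking $W=0$ gives (i).

The right-hand side increases with $X$ as long as the bracket is negative. So for (ii) we may assume that the bracket is nonnegative. With $Y=LX-W$, the right-hand side then equals
$$2DXY-\theta Y^2=c_0WY-(\theta-c_0)Y^2\le\frac{c_0^2W^2}{4(\theta-c_0)}.$$

For (iii), let $v=u+(\theta^{-1}-1)Bz$ and $v'=u'\pm(\theta^{-1}-1)Bz$. Then $v\mp v'=2z$, so $\|v\|^2+\omega\|v'\|^2\ge\frac{\omega}{1+\omega}\|2z\|^2$. □

**Proof of Lemma 3.3.** Let $\lambda$ be the $R$th largest modulus of an entry of $z$ outside $T_0$. Then
$$\gamma=\|(u-z)_{T_0\cup U}\|^2+\sum_{j\notin T_0\cup U}(z_j^2-\lambda^2)_++\sum_{j\in U}(\lambda^2-z_j^2)_+.$$
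Set $w_j=-\operatorname{sign}(z_j)\min\{|z_j|,\lambda\}$ outside $T_0\cup U$. The claims follow from the inequality $(a-b)_+^2\le(a^2-b^2)_+$ for $a,b\ge0$, together with
$$(\lambda-|u_j|)_+^2\le2(\lambda-|z_j|)_+^2+2(u_j-z_j)^2.\qquad\square$$

**Proof of Theorem 3.1.** The constants $c,C>0$ below depend only on $\delta,\mu,\delta_N$. Put
$$E=I-\mu A^\top A,\qquad G=E-(1-\mu)I=\mu(I-A^\top A),\qquad\xi=\mu A^\top e.$$
Lemma 3.1 applies to $G$ with $d=\mu\delta_N<D$.

*Step 1: the energy.* The errors $h^{(t)}=x^{(t)}-x$ satisfy $x+h^{(t+1)}=H(x+Eh^{(t)}+\xi)$. Call $a$ a *feasible error* if $x+a$ is feasible. On pairs of feasible errors define the symmetric function
$$V(a,b)=\|a\|^2+\|b\|^2-2\langle a,Eb\rangle-2\langle a+b,\xi\rangle.$$
For fixed $b$, it equals $\|a-Eb-\xi\|^2$ plus a constant. Therefore
$$V(h^{(t+1)},h^{(t)})=\min_aV(a,h^{(t)}).\tag{6.1}$$

*Step 2: the classes.* Choose a set $\Delta$ of $r$ indices outside $T_0$ that contains $\operatorname{supp}(x)\setminus T_0$. Given feasible errors $a,b$, choose sets $U^a,U^b$ of $R$ indices outside $T_0$ that contain the supports of $x+a$ and $x+b$ there.

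Let $M^a=\Delta\setminus U^a$ be the missed indices and $F^a=U^a\setminus\Delta$ the false ones, and define $M^b,F^b$ likewise. Partition $S=T_0\cup\Delta\cup U^a\cup U^b$ into
$$J_0=T_0,\qquad J_1=M^a\cap M^b,\qquad J_2=\Delta\setminus J_1,$$
$$J_3=F^a\cap F^b,\qquad J_4=F^a\setminus F^b,\qquad J_5=F^b\setminus F^a.$$
Write $g_a=|M^a\setminus M^b|$, $g_b=|M^b\setminus M^a|$, $o_a=|J_4|$ and $o_b=|J_5|$. We have $|F^a|=R-r+|M^a|$, the same identity for $b$, and $|J_1|+g_a+g_b\le r$. Hence
$$o_a-o_b=g_a-g_b,\qquad 2|J_3|+o_a+o_b+g_a+g_b\le2R,\tag{6.2}$$
$$R|M^a|\le r|F^a|,\qquad R|M^b|\le r|F^b|.\tag{6.3}$$

Suppose that rates on at most six classes satisfy $\sum\theta_i|J_i|\le N^*$. Then $\sum\lceil\theta_i|J_i|\rceil$ is an integer less than $N^*+6$, and it is at most $|S|\le k+r+2R$. So Lemma 3.1 applies.

Since $c_1,c_2\ge c_0$, we also have $|S|\le2N/c_0$. Splitting $S$ into sets of size at most $N$ gives $\|\xi_S\|\le C\|e\|$.

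*Step 3: coercivity.* Use the rate $c_0$ on $K=J_0\cup J_1\cup J_2\cup J_3$ and the rate $D$ on $J_4$ and $J_5$. The total is at most $N^*$ by (6.2).

The term containing $B$ pairs $a$ with $b$ only on $K$, because $b_{J_4}=0$ and $a_{J_5}=0$. Put $n_J=\|a_J\|^2+\|b_J\|^2$. Since $2/c_0-1=1/\delta$, Lemma 3.1 gives
$$2|\langle a,Gb\rangle|\le d\Big(\frac{n_K}{\delta}+\frac{n_{J_4\cup J_5}}{D}\Big)=\frac{\delta_N}{\delta}\big(\mu n_K+n_{J_4\cup J_5}\big).$$
Moreover $2(1-\mu)|\langle a,b\rangle|\le(1-\mu)n_K$. Thus $2|\langle a,Eb\rangle|\le\big(1-\mu(1-\delta_N/\delta)\big)n_S$, and
$$c(\|a\|^2+\|b\|^2)-C\|e\|^2\le V(a,b)\le C(\|a\|^2+\|b\|^2+\|e\|^2).\tag{6.4}$$

*Step 4: a second choice of rates.* Let $\theta_1$ be the minimizer in (3.1), and put
$$\eta=\frac{c_0^2}{4(\theta_1-c_0)},\qquad\kappa=\frac{\eta r}{R}\le\eta.$$
We claim that
$$\kappa\le(1-c_0)L^2=\mu^2(1-\delta^2)\le1-D^2,\qquad\kappa\eta\le D^2.\tag{6.5}$$
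If $\theta_1=1$, then $\eta=\delta^2/(1-\delta^2)$, and both claims follow from (3.2). Otherwise $\theta_1-c_0=c_0/(2\ell)$. Then $\eta=c_0\ell/2\le D$ and $\eta=\ell^2(\theta_1-c_0)\le L^2(1-c_0)$, which again gives (6.5). In particular $\kappa\le D$.

Define
$$\theta_0=c_0,\qquad\theta_2=\theta_1,\qquad\theta_3=c_0+\kappa/L^2\le1,$$
$$\theta_*=D+\kappa/2,\qquad\sigma=\sqrt{D^2+\kappa^2/4}-D\le\theta_*.$$
The number $\theta_*+\sigma$ is the positive root of $\theta^2-\kappa\theta-D^2=0$, so it is at most 1 by (6.5). Direct substitution gives
$$f(\theta_*+\sigma,1)=f(\theta_*,1+\kappa/D)=\kappa/2.$$
We choose $\theta_4,\theta_5$ and a weight $\omega\in[1,2]$ according to two cases.

*Case 1: $\sigma(o_a+o_b)\le\theta_*(g_a+g_b)$.* Take $\omega=1$ and $\theta_4=\theta_5=\theta_*+\sigma$.

*Case 2: $\sigma(o_a+o_b)>\theta_*(g_a+g_b)$.* By (6.2),
$$2\sigma o_a>\theta_*(g_a+g_b)+\sigma(g_a-g_b)\ge\theta_*g_a,$$
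and similarly $2\sigma o_b>\theta_*g_b$. Take
$$\omega=1+\frac\kappa D,\qquad\theta_4=\theta_*+\frac{\theta_*g_a}{2o_a},\qquad\theta_5=\theta_*+\frac{\theta_*g_b}{2o_b}.$$
Both rates are at most $\theta_*+\sigma\le1$.

In both cases $\kappa/2\le f(\theta_4,\omega)\le1$ and
$$o_a\big(f(\theta_4,\omega)-\kappa/2\big)\ge\tfrac14(\omega-1)\eta\,g_a,\tag{6.6}$$
and the same holds for $\theta_5$ and $b$. In Case 1 both sides of (6.6) vanish. In Case 2 it follows from $\partial f/\partial\theta\ge\frac12$ and $(\omega-1)\eta=\kappa\eta/D\le D\le\theta_*$.

Both cases also give $\theta_4o_a+\theta_5o_b\le\theta_*(o_a+o_b+g_a+g_b)$. Put $\bar\theta=\frac12(c_2+\kappa/\ell^2)$, so that $\theta_*\le\bar\theta$ and $\theta_3\le2\bar\theta$. By (6.2) and (3.1),
$$\sum_{i=0}^5\theta_i|J_i|\le c_0k+\theta_1r+2\bar\theta R=N^*.$$
Hence Lemma 3.1 applies to these rates.

*Step 5: approximate cycles are small.* Suppose that $x+b=H(x+Ea+\xi)$, and put $\gamma=V(a,b)-\min_{a'}V(a',b)$. We prove that
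$$\|a\|^2+\|b\|^2\le C(\gamma+\|e\|^2).\tag{6.7}$$

Apply Lemma 3.3 to $u=x+a$ and $z=x+Eb+\xi$, where the gap is $\gamma$. Apply it also to $u=x+b$ and $z=x+Ea+\xi$, where the gap is zero. We obtain levels $\lambda_a,\lambda_b$ and vectors $w^a,w^b$ with
$$a=Eb+w^a+\zeta^a,\qquad b=Ea+w^b+\zeta^b,\qquad\|\zeta^a_S\|^2+\|\zeta^b_S\|^2\le C(\gamma+\|e\|^2).$$
Set
$$p=\frac{a+b}2,\qquad q=\frac{a-b}2,\qquad w^\pm=\frac{w^a\pm w^b}2,$$
$$u^+=\mu p-w^+,\qquad u^-=-(2-\mu)q+w^-.$$
Then $u^+=Gp+\frac12(\zeta^a+\zeta^b)$ and $u^-=Gq+\frac12(\zeta^b-\zeta^a)$.

Let $\Pi_i$ be the form of Lemma 3.2 on $J_i$, with rate $\theta_i$ and the corresponding block of $B$. Define
$$\Phi_i=\Pi_i(p,u^+)+\omega\Pi_i(q,u^-).$$
Lemma 3.1 gives
$$\big\|\Theta^{1/2}\big(u^+_S+(\Theta^{-1}-I)Bp\big)\big\|\le d\,\|\Theta^{-1/2}p\|+\tfrac12\|(\zeta^a+\zeta^b)_S\|,$$
and the analogous bound holds for $q$. Since $d<D$ and $\Theta\preceq I$, squaring yields
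$$\sum_i\Phi_i\ge c(\|a\|^2+\|b\|^2)-C(\gamma+\|e\|^2).\tag{6.8}$$

We now bound each $\Phi_i$ from above by Lemma 3.2, noting that $2-\mu\ge\mu$.

- On $J_0$ we have $w^\pm=0$, so (i) gives $\Phi_0\le0$.
- On $J_1$ we have $q=0$, so $\Pi_1(q,u^-)\le0$. By (ii), $\Phi_1\le\frac\eta2|J_1|(\lambda_a^2+\lambda_b^2)$.
- At each index of $J_2$, at most one of $w^a,w^b$ is nonzero. By (ii), $\Phi_2\le\frac{1+\omega}4\eta\,(g_a\lambda_a^2+g_b\lambda_b^2)$.
- On $J_3$ we have $w^\pm=0$. By (i) and $\omega\ge1$, $\Phi_3\le-\frac\kappa2(\|a_{J_3}\|^2+\|b_{J_3}\|^2)$.
- On $J_4$ we have $b=w^a=0$, so $q=p$ and $u^+-u^-=a=2p$. By (iii), $\Phi_4\le-f(\theta_4,\omega)\|a_{J_4}\|^2$.
- On $J_5$ we have $a=w^b=0$, so $q=-p$ and $u^++u^-=b=2p$. By (iii), $\Phi_5\le-f(\theta_5,\omega)\|b_{J_5}\|^2$.

Put $\beta_j=\kappa/2$ on $J_3$ and $\beta_j=f(\theta_4,\omega)$ on $J_4$, so that $0\le\beta_j\le1$. The terms above that belong to $a$ add up to
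$$\Big(\frac\eta2|M^a|+\frac{(\omega-1)\eta}{4}g_a\Big)\lambda_a^2-\sum_{j\in F^a}\beta_ja_j^2.$$
By (6.3) and (6.6), the coefficient of $\lambda_a^2$ is at most $\sum_{j\in F^a}\beta_j$. The expression is therefore at most $\sum_{j\in F^a}(\lambda_a^2-a_j^2)_+$.

Since $x$ vanishes on $F^a$, Lemma 3.3 and the Cauchy–Schwarz inequality bound this sum by $2\sqrt{2\gamma}\,\|a\|+2\gamma$. The terms that belong to $b$ add up to at most zero, by the same argument with gap zero. Comparing with (6.8) and absorbing $\sqrt\gamma\,\|a\|$ proves (6.7).

*Step 6: conclusion.* Put $V_t=V(h^{(t-1)},h^{(t)})$ for $t\ge1$. By (6.1), the pair $(h^{(t-1)},h^{(t)})$ has gap $\gamma=V_t-V_{t+1}$. By (6.4) and (6.7), for some constant $C_1>1$,
$$V_t\le C_1(V_t-V_{t+1}+\|e\|^2),\qquad\text{that is,}\qquad V_{t+1}\le(1-1/C_1)V_t+\|e\|^2.$$
Zero is a feasible error, so $V_1\le V(0,h^{(0)})\le C(\|h^{(0)}\|^2+\|e\|^2)$. Iterating the recursion and using the lower bound in (6.4) proves the theorem with $\alpha=\sqrt{1-1/C_1}$. □

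**Proof of Theorem 3.2.** The hypotheses persist when $\delta$ is decreased slightly. It therefore suffices to assume $L<2$ and construct an example with $\delta_N\le\delta$.

*Construction.* Take $\Delta$ of size $r$ and $F_1,F_2$ of size $R$, with $T_0$, $\Delta$ and $F_1\cup F_2$ pairwise disjoint. Let $F_1\cap F_2=\emptyset$ in case (b) with $L>1$, and let $F_1=F_2$ otherwise. The index set is the union of these sets. Put
$$\text{(a)}\quad\psi_0=0,\quad\lambda=\frac1L,\quad\varphi=\frac{\delta}{L(1-\delta)};\qquad\qquad
\text{(b)}\quad\psi_0=1,\quad\lambda=\frac1\ell,\quad\varphi=\max\Big\{1,\frac{\delta}{\ell(1-\delta)}\Big\}.$$
Choose $\lambda'\in(0,\lambda)$ close to $\lambda$, and define the following vectors.

- $\psi$ equals $\psi_0$ on $T_0$, $\varphi$ on $\Delta$, and 1 on $F_1\cup F_2$.
- For $i=1,2$, $h^i$ equals $\psi_0/L$ on $T_0$, $(\varphi+\lambda')/L$ on $\Delta$, $\lambda$ on $F_i$, and zero elsewhere.
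- $x$ equals 1 on $T_0$, $-(\varphi+\lambda')/L$ on $\Delta$, and zero elsewhere.

Finally put
$$P=L\langle\psi,h^i\rangle=\psi_0k+r\varphi(\varphi+\lambda')+L\lambda R,\qquad Q=L\Big(I-\frac{\psi\psi^\top}{P}\Big).$$

*The matrix.* If $\|\psi\|^2<P$, then $Q$ is positive definite and we can take $A=(Q/\mu)^{1/2}$. The eigenvalues of $(A^\top A)_{JJ}$ are among $1+\delta$ and $(1+\delta)(1-\|\psi_J\|^2/P)$. Hence $\delta_N\le\delta$ provided that $\|\psi_J\|^2\le c_0P$ whenever $|J|\le N$.

In case (a), at $\lambda'=\lambda$,
$$c_0P-\|\psi\|^2=\frac{r\delta^2}{L^2(1-\delta^2)}-(1-c_0)R.$$
This is positive because (3.2) fails, so both requirements hold for $\lambda'$ close to $\lambda$.

In case (b), $\|\psi_J\|^2\le N+r(\varphi^2-1)$, while at $\lambda'=\lambda$
$$c_0P-r(\varphi^2-1)=c_0k+\big(c_0\varphi(\varphi+\lambda)-\varphi^2+1\big)r+c_2R=N^*>N.$$
Moreover, $P-\|\psi\|^2$ equals $r\varphi\lambda'$ if $L\le1$, and $r\varphi\lambda'-(2-L)R$ if $L>1$. By the side condition, both requirements again hold for $\lambda'$ close to $\lambda$.

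*The orbit.* We have $(I-Q)h^1=(1-L)h^1+\psi$. So the vector to be thresholded after the iterate $x+h^1$ agrees with $x+h^2$ on $T_0\cup F_2$; in particular it equals $\lambda$ on $F_2$. It equals $-\lambda'$ on $\Delta$. If $F_1\ne F_2$, it equals $2-L<1=\lambda$ on $F_1$.

Thus $F_2$ is selected with a strict gap, and the next iterate is $x+h^2$. By symmetry the iteration alternates between $x+h^1$ and $x+h^2$, and it never selects an index of $\Delta$.

*Starting from zero.* Let $\mu\le1$. Write $\bar x^{(t)}$ for the orbit above and $\bar z^{(t+1)}=\bar x^{(t)}+Q(x-\bar x^{(t)})$. Put $\rho=1-\ell$ and $v=\ell\bar z^{(1)}-Qx$. Add one unknown index and one thresholding place, and set
$$\widehat Q=\begin{pmatrix}Q&\varepsilon v\\ \varepsilon v^\top&\ell\end{pmatrix},\qquad\widehat x=(x,1/\varepsilon).$$
For small $\varepsilon>0$, the spectrum of $\widehat Q$ lies in a fixed compact subset of $(0,2)$. Since $\mu(1-\delta)\le\ell\le L$, the matrix $(\widehat Q/\mu)^{1/2}$ has $\delta_N\le\delta+O(\varepsilon)$. The initial decrease of $\delta$ absorbs this loss.

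Consider $\widetilde x^{(t)}=(1-\rho^t)(\bar x^{(t)},1/\varepsilon)$, with $\rho^0=1$, so that $\widetilde x^{(0)}=0$. Either the original orbit is constant or $\rho=0$. In both cases substitution gives, uniformly in $t$,
$$\widetilde x^{(t)}+\widehat Q(\widehat x-\widetilde x^{(t)})=(1-\rho^{t+1})(\bar z^{(t+1)},1/\varepsilon)+O(\varepsilon).$$
The thresholding gap of the leading term is bounded below, uniformly in $t$ and in small $\varepsilon$. Also $\|I-\widehat Q\|$ is bounded away from 1. By induction, for small $\varepsilon$ the true iterates from zero stay within $O(\varepsilon)$ of $\widetilde x^{(t)}$ and select the same indices. They never select an index of $\Delta$.

*Making $m<n$.* Take the direct sum with a sufficiently wide matrix that has $\delta_N<\delta$, and extend the signal and the initial vector by zero. The iterates remain zero on the new indices. □
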